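# Non-separable Composite Optimization at the Accelerated Coordinate Descent Rate with $\tilde O(\sqrt N)$ Proximal Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f+g$, where $f$ is a convex quadratic with Hessian $M\in\mathbb R^{n\times n}$ and $g$ is any closed convex function, accessed through its proximal mapping. Aberdam and Beck obtained an $O(1/N^{1.5})$ rate after $N$ coordinate steps, and Chorobura and Necoara improved it to $O(1/N^2)$. Both methods evaluate the proximal mapping at every step, and their constants in general involve the largest eigenvalue of $M$. We remove both drawbacks at once. With the arithmetic of $\tilde O(N)$ coordinate steps and only $\tilde O(\sqrt N)$ proximal evaluations, our method reaches, with high probability, the error $(\sum_i\sqrt{M_{ii}})^2R^2/N^2$, where $R$ is the initial distance to the optimal set. This is the rate of nonuniform accelerated coordinate descent for $g=0$. The number of proximal evaluations adapts to the spectrum of $M$, and matches a lower bound for deterministic methods up to logarithmic factors.

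**Keywords** Coordinate descent · Non-separable regularizers · Proximal complexity · Cutting planes · Nyström approximation

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Coordinate descent is efficient on a quadratic with Hessian $M$ for two reasons. A step reads one column and costs $O(n)$ operations, and the number of steps is governed by the diagonal of $M$ instead of its largest eigenvalue $\lambda_1$. With nonuniform sampling, $N$ accelerated steps give the error $O(S^2R^2/N^2)$, where $S=\sum_i\sqrt{M_{ii}}$ [2,19].

Both advantages are at risk when a non-separable term $g$ is added. Aberdam and Beck [1] apply accelerated coordinate descent to the forward–backward envelope. Their main result, [1, Theorem 4.3], is an $O(1/N^{1.5})$ bound on the smallest expected error among the projected iterates, assuming bounded level sets and Lipschitz continuity of $g$ on its domain. Chorobura and Necoara [5] obtain $O(1/N^2)$ by returning a proximal gradient point. However, the coordinate Lipschitz constants of the envelope are in general of order $\lambda_1$. Moreover, every step evaluates the whole proximal mapping, which is affordable only when it costs about $O(n)$.

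We show that, up to logarithmic factors, non-separability need not increase the number of coordinate steps, and that very few of the steps need the proximal mapping. We replace the envelope by a hierarchy of approximations of $M$ built from sampled columns. A cutting-plane method with slowly moving queries then lets us use the expensive levels of the hierarchy only rarely.

**Main contributions**

- For every proper closed convex $g$, we obtain the error $S^2R^2/N^2$ with the work of $\tilde O(N)$ coordinate steps and, in the same run, $\tilde O(\sqrt N)$ proximal evaluations (Theorem 4.3). Neither bounded level sets nor Lipschitz continuity is assumed.
- The proximal count is in fact $\tilde O(r_N)$ for a spectral quantity $r_N\le\lceil\sqrt N\rceil$. The method needs no knowledge of $R$ or of any eigenvalue.
- For every $M$ whose kernel has dimension at least $r_N$, a deterministic method needs at least $r_N/3-1$ proximal evaluations, even with unlimited arithmetic (Theorem 5.1).

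The table gives the cost of accuracy $\varepsilon$. Constants, logarithms and one initial gradient are omitted, and the envelope constants are taken to be of order $\lambda_1$. Note that $\sqrt{\lambda_1}\le S\le n\sqrt{\lambda_1}$.

| Method | Work, in coordinate steps | Proximal evaluations |
|---|---|---|
| FISTA [4] | $n\sqrt{\lambda_1R^2/\varepsilon}$ | $\sqrt{\lambda_1R^2/\varepsilon}$ |
| Aberdam–Beck [1] | $n(\lambda_1R^2/\varepsilon)^{2/3}$ | $n(\lambda_1R^2/\varepsilon)^{2/3}$ |
| Chorobura–Necoara [5] | $n\sqrt{\lambda_1R^2/\varepsilon}$ | $n\sqrt{\lambda_1R^2/\varepsilon}$ |
| Theorem 4.3 | $\sqrt{S^2R^2/\varepsilon}$ | $\min\{(S^2R^2/\varepsilon)^{1/4},\sqrt{\lambda_1R^2/\varepsilon}\}$ |

**Related Work** The closest results are [1,5]. Primal–dual coordinate descent [10] and variance reduced coordinate descent [11] also allow non-separable terms, with a proximal step in each iteration.

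For $g=0$, Liu et al. [15] show that spectral decay reduces the number of full gradients, as it does for conjugate gradients. Our quantity $r_N$ is the analogue of their bound. Ouyang [20] obtains an $O(1/T^3)$ rate after $T$ full gradients for quadratics on the $\ell_1$-ball, without counting the cost of the subproblems. We count both the arithmetic and the Euclidean proximal evaluations.

The proof draws on several existing ideas.

- The column approximations are regularized Nyström approximations [9,17]. Multilevel versions have been used for linear systems [7,8].
- Calling different terms at different frequencies is the purpose of gradient sliding [13]. Our cuts combine the separating hyperplanes of Solodov and Tseng [22] with projective splitting, including forward steps [12] and outdated blocks [6].
- Log-determinant potentials come from [14,23,25], and rank-one space dilation from Shor [21]. A deterministic cutting-plane method with quadratic work per iteration appears in [27].
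- Bounds on the movement of centers are used in [16] to accelerate level methods in non-Euclidean geometries.

What joins these tools here is a cutting-plane method whose movement is bounded at all the required scales simultaneously (Theorem 4.1(ii)).

## 2 Problem Formulation

We consider

$$\text{(P)}\qquad F^*=\min_{x\in\mathbb R^n}\{F(x)\equiv f(x)+g(x)\}$$

under the basic assumption of [1], leaving out only the case of a linear $f$.

**Assumption 1**

- $f(x)=\frac12x^TMx+b^Tx$, where $M\ne0$ is symmetric positive semidefinite.
- $g:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex.
- (P) has a minimizer.

Given a starting point $x^0$, let $x^*$ be the nearest minimizer and put $R=\|x^0-x^*\|$. The entries of $M$ are available. The function $g$ is accessed only through

$$\operatorname{prox}_{tg}(v)=\operatorname{argmin}_x\{tg(x)+\tfrac12\|x-v\|^2\},\qquad t>0.$$

We count exact real arithmetic operations and proximal evaluations separately. As in [1, Remark 4.1], a coordinate step corresponds to $O(n)$ operations.

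Set $h(x)=f(x^0)+\langle\nabla f(x^0),x\rangle+g(x^0+x)$. Then $F(x^0+x)=\frac12x^TMx+h(x)$ and

$$\operatorname{prox}_{th}(v)=\operatorname{prox}_{tg}(x^0+v-t\nabla f(x^0))-x^0.$$

After computing $\nabla f(x^0)$ once, we may therefore assume that

$$x^0=0,\qquad F(x)=\tfrac12x^TMx+h(x).$$

### 2.1 Notations

The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the nuclear norm by $\|\cdot\|_*$. For a positive semidefinite $A\in\mathbb R^{n\times n}$, $\lambda_r(A)$ is its $r$th largest eigenvalue, with $\lambda_r(A)=0$ for $r>n$. We abbreviate $\lambda_r=\lambda_r(M)$.

Fix an integer budget $N\ge1$ and a failure probability $\delta\in(0,1)$. The notation $\tilde O$ hides an absolute constant and a fixed power of $\log(2nN/\delta)$. Define

$$S=\sum_{i=1}^n\sqrt{M_{ii}},\qquad \mu=\frac{S^2}{4N^2},\qquad \kappa=4N^2+5,\qquad r_N=\min\Big\{r\ge1:\lambda_r\le\frac{r^2S^2}{N^2}\Big\}.$$

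The $i$th column of $M^{1/2}$ has norm $\sqrt{M_{ii}}$. Hence $r\sqrt{\lambda_r}\le\operatorname{tr}M^{1/2}\le S$, and

$$\lambda_r\le\frac{S^2}{r^2},\qquad r_N\le\min\Big\{\lceil\sqrt N\rceil,\ \Big\lceil\frac{N\sqrt{\lambda_1}}S\Big\rceil,\ \operatorname{rank}M+1\Big\}.\tag{2.1}$$

Let $J$ be the smallest integer with $2^{J+1}\ge3\lceil\sqrt N\rceil$. Then $J\ge1$ and $2^J\le6\sqrt N$.

## 3 The Multilevel Coordinate Model

We construct approximations of $M$ whose cost doubles as their error decreases by a factor of four. Two known results are needed.

**Lemma 3.1** (Matrix Chernoff bound [24, Theorem 1.1]) *Let $Y_i$ be finitely many independent positive semidefinite $n\times n$ random matrices with $\|Y_i\|\le1/\vartheta$ and $\sum_i\mathbb EY_i=I$. Then $\sum_iY_i\succeq\frac12I$ with probability at least $1-ne^{-\vartheta/8}$.*

**Lemma 3.2** (Accelerated coordinate descent [2, Section 5]) *Let $G\succeq I$ and $\epsilon\in(0,\frac12)$. Applied to $\frac12y^TGy-c^Ty$ from the origin, $O(\sum_i\sqrt{G_{ii}}\log(1/\epsilon))$ iterations of the method NU_ACDM return $y$ with*

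$$\mathbb E\|G^{1/2}(y-G^{-1}c)\|^2\le\epsilon\,c^TG^{-1}c.$$

NU_ACDM samples the index $i$ with probability proportional to $\sqrt{G_{ii}}$. Each iteration forms linear combinations of two vectors and changes their $i$th entries by multiples of one partial derivative. The coefficients do not depend on $c$.

Once the indices are drawn and stored, the output is therefore $Wc$ for a fixed matrix $W$. Each iteration is a linear map of the two vectors and $c$, composed of scalar combinations and rank-one maps. Applying the transposed maps in reverse order computes a product with $W^T$ at the same cost as one with $W$.

**Theorem 3.1** *There is a randomized construction, depending only on $M,N,\delta$, that with probability at least $1-\delta$ takes $\tilde O(nN)$ operations and yields implicitly represented symmetric matrices $P_0\succeq P_1\succeq\dots\succeq P_J\succeq0$ such that*

(i) *$M\preceq P_0\preceq M+4\mu I$;*

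(ii) *$\|P_{j-1}-P_j\|\le4^{j+1}\mu$ for $1\le j\le J$;*

(iii) *a product of $P_j$ with any vector costs $\tilde O(nN/2^j)$ operations.*

*Proof* **Sampling.** Put $\vartheta=8\log(4n(J+1)/\delta)$ and draw independent uniform variables $\chi_1,\dots,\chi_n\in(0,1)$. For $0\le j\le J$, define

$$t_j=4^j\mu,\qquad p_{ji}=\min\{1,\vartheta M_{ii}/t_j\},\qquad I_j=\{i:\chi_i<p_{ji}\}.$$

With $\Gamma_j=\operatorname{diag}((t_jp_{ji})^{-1/2})_{i\in I_j}$, let

$$C_j=M_{:,I_j}\Gamma_j,\qquad G_j=I+\Gamma_jM_{I_j,I_j}\Gamma_j,\qquad K_j=C_jG_j^{-1}C_j^T,$$

where $K_j=0$ if $I_j$ is empty. Denote the columns of $M^{1/2}$ by $v_i$. The Woodbury identity gives

$$M-K_j=M^{1/2}(I+Y_j)^{-1}M^{1/2},\qquad Y_j=\sum_{i\in I_j}\frac{v_iv_i^T}{\min\{t_j,\vartheta M_{ii}\}}.\tag{3.1}$$

As $j$ grows, the sets $I_j$ shrink and the denominators do not decrease. Hence

$$M\succeq K_0\succeq\dots\succeq K_J\succeq0.$$

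**Accuracy.** We have $\mathbb E(I+Y_j)=I+M/t_j$. A summand with $0<p_{ji}<1$ has norm at most $1/\vartheta$. The identity and the summands with $p_{ji}=1$ are deterministic, and can be split into positive semidefinite pieces of norm at most $1/\vartheta$.

Conjugating by $(I+M/t_j)^{-1/2}$ and applying Lemma 3.1 gives $I+Y_j\succeq\frac12(I+M/t_j)$, except with probability at most $\delta/(4(J+1))$. By (3.1), this implies

$$0\preceq M-K_j\preceq2t_jI.\tag{3.2}$$

**Cost.** Since $\min\{1,t\}\le\sqrt t$, we have $\sum_ip_{ji}\le\sqrt\vartheta\,S/\sqrt{t_j}=2\sqrt\vartheta\,N/2^j$. Also $\mathbb E\,2^{|I_j|}\le\exp(\sum_ip_{ji})$. By Markov's inequality, except with probability at most $2^{-\vartheta}\le\delta/(4(J+1))$,

$$|I_j|\le2\sum_ip_{ji}+\vartheta=\tilde O(N/2^j).$$

Here we used $N/2^j\ge1/6$. The diagonal entry of $G_j$ indexed by $i$ is at most $2+M_{ii}/t_j$, so

$$\sum_{i\in I_j}\sqrt{(G_j)_{ii}}\le\sqrt2\,|I_j|+S/\sqrt{t_j}=\tilde O(N/2^j).\tag{3.3}$$

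**Replacing the inverses.** Let $\eta=\mu/(J+1)$. Conditionally on $I_j$, draw and store an index sequence for Lemma 3.2 with $G=G_j$ and

$$\epsilon=\frac{\delta}{2n(J+1)}\Big(\frac{\eta}{S^2}\Big)^2.$$

Let $W_j$ be the resulting matrix. Summing the bound of the lemma over the columns $c$ of $G_j^{1/2}$ gives

$$\mathbb E\|G_j^{1/2}W_jG_j^{1/2}-I\|_F^2\le n\epsilon.$$

This Frobenius norm is thus at most $\eta/S^2$, except with probability at most $\delta/(2(J+1))$. In that case $\tilde K_j=\frac12C_j(W_j+W_j^T)C_j^T$ satisfies

$$\|\tilde K_j-K_j\|\le\frac{\eta}{S^2}\|K_j\|\le\eta.$$

Since $\eta/S^2=1/(4N^2(J+1))$, (3.3) shows that a product with $\tilde K_j$ costs $\tilde O(nN/2^j)$. Only the index sets, the scalings and the index sequences need to be stored.

**The model.** All these events hold together with probability at least $1-\delta$. Define

$$P_j=\tilde K_j+3\eta(J+1-j)I.$$

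Then (iii) holds and $P_J\succeq2\eta I$. By (3.2) and the monotonicity of the $K_j$,

$$\eta I\preceq P_{j-1}-P_j\preceq(2t_j+5\eta)I\preceq4^{j+1}\mu I.$$

Finally, $P_0=\tilde K_0+3\mu I$, so (i) follows from (3.2) and $\eta\le\mu$. □

From now on we work on the event of Theorem 3.1. No further randomness is used. Define

$$Q=P_0+\mu I,\qquad \hat F(x)=\tfrac12x^TQx+h(x),\qquad T(x)=\operatorname{prox}_{h/(\kappa\mu)}\Big(x-\frac{Qx}{\kappa\mu}\Big).$$

Since $\lambda_1\le S^2$, we have $\mu I\preceq Q\preceq\kappa\mu I$. Let $\hat x$ be the minimizer of $\hat F$, and put $D_0=\|T(0)\|$. The next lemma gives a stopping test that does not involve $R$.

**Lemma 3.3** *We have $\|\hat x\|\le\kappa D_0$, and $\|x-T(x)\|\le2\|x-\hat x\|$ for all $x$. If*

$$\|x-T(x)\|\le D_0/\kappa^2,\tag{3.4}$$

*then $F(T(x))-F^*\le S^2R^2/N^2$.*

*Proof* The map $T$ is a contraction with factor $1-1/\kappa$ and fixed point $\hat x$. Therefore

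$$\tfrac12\|x-T(x)\|\le\|x-\hat x\|\le\kappa\|x-T(x)\|.$$

This proves the first two claims and shows that $D_0\le2\|\hat x\|$. By Theorem 3.1(i),

$$F^*+\tfrac\mu2\|\hat x\|^2\le\hat F(\hat x)\le\hat F(x^*)\le F^*+\tfrac{5\mu}2R^2,$$

so $\|\hat x\|^2\le5R^2$. Under (3.4), $\|x-\hat x\|\le2\|\hat x\|/\kappa$. The proximal gradient inequality $\hat F(T(x))\le\hat F(\hat x)+\frac{\kappa\mu}2\|x-\hat x\|^2$ [3, Theorem 10.16], together with $F\le\hat F$ and $\kappa\ge9$, now gives

$$F(T(x))-F^*\le\Big(\frac52+\frac{10}\kappa\Big)\mu R^2\le4\mu R^2=\frac{S^2R^2}{N^2}.\qquad\square$$

## 4 Multilevel Coordinate Methods

By Theorem 3.1(iii), we can afford $\tilde O(2^j)$ products with $P_j$. In this section we minimize $\hat F$ within that allowance, using $\tilde O(r_N)$ proximal evaluations.

### 4.1 A Cutting-Plane Method with Slowly Moving Queries

We begin with a procedure in an arbitrary finite-dimensional Euclidean space. It submits query points $\xi$ and receives nonzero vectors $a$ as answers.

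Its state consists of a matrix $U$, vectors $y_1,\dots,y_L$, and a list of records $(a_i,\xi_i,\pi_i,u_i)$, where $\pi_i>0$ is a weight and $u_i$ is a vector. The state determines

$$V=U+\sum_ia_iu_i^T,\qquad q=\sum_i\pi_ia_i+\sum_{\ell=1}^Ly_\ell,\qquad \sigma_i=\frac{\|u_i\|^2}{\pi_i^2},$$

and the center

$$\xi=V^{-T}\Big(-U^Tq+\sum_i\Big(\langle a_i,\xi_i\rangle-\frac{4\sigma_i^2}{\pi_i}\Big)u_i\Big).\tag{4.1}$$

The vector $y_\ell$ follows the center, but moves only when the center is farther away than a prescribed radius $s_\ell$. Each such move increases a potential in proportion to $s_\ell$. This is what limits the movement of the queries.

**Algorithm 1: Slowly Moving Cutting Planes**

**Initialization:** Given $H\ge1$ and radii $s_1,\dots,s_L\ge1$, set $U=I$ and $y_1=\dots=y_L=0$. Start with an empty list and zero credit.

**General Step:** While the credit is less than $H$:

1. Choose $a$ by the first rule that applies.
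   - (a) If some $\sigma_j>1$, set $a=Vu_j$.
   - (b) If some $\|\xi-y_\ell\|>s_\ell$, set $a=\xi-y_\ell$.
   - (c) Query $\xi$, and let $a$ be the answer.
2. Rescale $a$ by a positive factor so that $v=V^{-1}a$ is a unit vector. Put $\tau_i=\langle u_i,v\rangle^2/\pi_i^2$ and $\gamma=\frac12\|Uv\|^2+\sum_i\sigma_i\tau_i$.
3. Make the first move that applies.
   - *Shrink.* If $\gamma>1$, replace $U$ by $U(I-\frac12vv^T)$ and every $u_i$ by $(I-\frac12vv^T)u_i$.
   - *Expand.* If $\|a\|\le\frac14$, replace $U$ by $U+av^T$.
   - *Pull.* If rule (b) was used, set $\alpha=1/(800\|a\|)$. Subtract $\alpha\langle u_i,v\rangle$ from every $\pi_i$, and add $\alpha a$ to $y_\ell$.
   - *Insert.* Set $\alpha=1/200$. Subtract $\alpha\langle u_i,v\rangle$ from every $\pi_i$, and then append the record $(a,\xi,\alpha,\alpha v/10)$.
4. Add $s_\ell/1600$ to the credit after a pull, and $10^{-4}$ after any other move.

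**Theorem 4.1** *For arbitrary, adaptively chosen, nonzero answers, Algorithm 1 is well defined and has the following properties.*

(i) *It stops after $O(H)$ moves. Each move uses $O(H+L)$ inner products and scaled vector additions, on vectors in the span of the answers.*

(ii) *A subsequence of the queries whose consecutive terms are more than $3s_\ell$ apart has at most $1+2H/s_\ell^2$ terms.*

(iii) *It produces weights $w_t\ge0$ for the query–answer pairs $(\xi^{(t)},a^{(t)})$ such that, for every vector $\xi^*$ and every symmetric matrix $X$ with $0\prec X\preceq I$,*

$$\sum_tw_t\Big(\langle a^{(t)},\xi^{(t)}-\xi^*\rangle-2\|Xa^{(t)}\|\Big)\le\frac{L+1}2\|\xi^*\|^2-\log\det X-H.\tag{4.2}$$

The proof is given in Appendix A.

### 4.2 Halving the Distance to the Solution

Fix $L\in\{1,\dots,J\}$ and define

$$m=2^{L+1},\qquad M_0=P_L,\qquad M_\ell=P_{\ell-1}-P_\ell,\qquad k_\ell=2^{\ell+1}\quad(1\le\ell\le L).$$

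The matrices $M_0,\dots,M_L$ are positive semidefinite and sum to $P_0$. Put $A_\ell=(M_\ell/\mu)^{1/2}$.

Let $E=(\mathbb R^n)^{L+2}$, with elements $\zeta=(x,\omega_0,\dots,\omega_L)$, and set $\psi(\zeta)=h(x)/\mu$. For $0\le\ell\le L$, let $B_\ell\zeta$ have $x$-block $A_\ell\omega_\ell$, $\omega_\ell$-block $-A_\ell x$, and all other blocks zero. Each $B_\ell$ is skew-symmetric, and Theorem 3.1(ii) gives

$$\|B_\ell\|\le k_\ell\le m\qquad(1\le\ell\le L).$$

The optimality condition for $\hat x$ shows that $\zeta^*=(\hat x,A_0\hat x,\dots,A_L\hat x)$ satisfies

$$0\in\partial\psi(\zeta^*)+\zeta^*+\sum_{\ell=0}^LB_\ell\zeta^*,\qquad \|\zeta^*\|^2=\frac{\hat x^TQ\hat x}\mu\le\kappa\|\hat x\|^2.\tag{4.3}$$

To avoid computing $B_\ell\zeta$ at each query, we introduce variables $\nu_\ell$ that estimate $B_\ell\zeta^*/k_\ell$. Algorithm 1 thus runs in $E^{L+1}$, whose elements $\Xi=(\zeta,\nu_1,\dots,\nu_L)$ have slots numbered $0,\dots,L$. Write

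$$\mathcal L\zeta=(\zeta,B_1\zeta/k_1,\dots,B_L\zeta/k_L),\qquad \Xi^*=(\zeta^*,\nu_1^*,\dots,\nu_L^*)=\mathcal L\zeta^*.$$

Let $[z,z']_\ell$ denote the vector with $z$ in slot $0$, $z'$ in slot $\ell$, and zeros elsewhere. In the rest of this subsection, sums over $\ell$ run from $1$ to $L$.

**Algorithm 2: Halve$(\zeta^0,D)$**

**Initialization:** Given $\zeta^0\in E$ and $D>0$, set $\rho=D/\sqrt{160(L+1)m}$. Start Algorithm 1 with

$$H=\big(81(L+1)^3+\log\kappa\big)m,\qquad s_\ell=\sqrt{m/k_\ell}.$$

**General Step:** Answer each query $\xi$ as follows.

1. Set $\Xi=(\zeta,\nu_1,\dots,\nu_L)=\mathcal L\zeta^0+\rho\xi$.
2. For each $\ell\ge1$, if this is the first query or $\|\Xi-\tilde\Xi^\ell\|>3\rho s_\ell$, *refresh* level $\ell$ by setting
$$\tilde\Xi^\ell=\Xi,\qquad z^\ell=\nu_\ell-B_\ell\zeta/k_\ell,\qquad c^\ell=[B_\ell z^\ell/k_\ell-z^\ell,\ z^\ell]_\ell.$$
3. Compute
$$w=\zeta+B_0\zeta+\sum_\ell k_\ell\nu_\ell,\qquad d=\zeta-\operatorname{prox}_{\psi/m}(\zeta-w/m).$$
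4. Let $\Delta^\ell=\Xi-\tilde\Xi^\ell$, with slots $\Delta^\ell_0,\dots,\Delta^\ell_L$. Set
$$a^0=\big((m+1)d-B_0d,\ k_1d,\dots,k_Ld\big),\qquad a^\ell=c^\ell-[\Delta^\ell_\ell,\Delta^\ell_0]_\ell.$$
5. Answer $a=a^0+\sum_\ell k_\ell a^\ell$. If $a=0$, stop and return $\zeta$.

**Output:** The average of the queried points $\zeta^{(t)}$ with the weights of Theorem 4.1(iii), or $\zeta^0$ if all weights vanish.

**Remark 4.1** (No square roots are computed) Start from $\zeta^0=0$ or from an earlier output. Every $\omega_\ell$-block that occurs then has the form $A_\ell u$, and we store it as the pair $(u,M_\ell u/\mu)$. Linear combinations and inner products of such blocks cost $O(n)$, because $\langle A_\ell u,A_\ell u'\rangle=\langle u,M_\ell u'/\mu\rangle$. Applying $B_\ell$ takes one product with $M_\ell$. The map $\operatorname{prox}_{\psi/m}$ changes only the $x$-block and takes one proximal evaluation of $g$.

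The next lemma bounds the effect of outdated levels on a cut.

**Lemma 4.1** *At every query of Algorithm 2,*

$$\langle a,\Xi-\Xi^*\rangle\ge\|\zeta-\zeta^*\|^2+m\|d\|^2+\frac1{12}\sum_\ell k_\ell\|a^\ell\|^2-27Lm\rho^2.$$

*Proof* Put $e=\zeta-\zeta^*$ and $e_\ell=\nu_\ell-\nu_\ell^*$. Step 3 gives $md-w\in\partial\psi(\zeta-d)$. By (4.3) and the monotonicity of $\partial\psi$,

$$\Big\langle md-e-B_0e-\sum_\ell k_\ell e_\ell,\ e-d\Big\rangle\ge0.$$

Since $B_0$ is skew-symmetric, this is equivalent to

$$\langle a^0,\Xi-\Xi^*\rangle\ge m\|d\|^2+\|e\|^2+\sum_\ell k_\ell\langle e_\ell,e\rangle.\tag{4.4}$$

Fix $\ell$. Abbreviate $B=B_\ell/k_\ell$, $z=z^\ell$, $c=c^\ell$ and $\Delta=\Delta^\ell$. The errors at the last refresh are $\tilde e=e-\Delta_0$ and $\tilde e_\ell=e_\ell-\Delta_\ell$. Since $\nu_\ell^*=B\zeta^*$, we have $z=\tilde e_\ell-B\tilde e$. Skew-symmetry gives $\langle z,\tilde e\rangle=\langle\tilde e_\ell,\tilde e\rangle$, and hence

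$$\langle c,\tilde\Xi^\ell-\Xi^*\rangle=\langle z,\tilde e_\ell-B\tilde e\rangle-\langle z,\tilde e\rangle=\|z\|^2-\langle\tilde e_\ell,\tilde e\rangle.$$

On the other hand,

$$\langle\tilde e_\ell,\tilde e\rangle=\langle e_\ell,e\rangle-\big\langle[\Delta_\ell,\Delta_0]_\ell,\ \Xi-\Xi^*\big\rangle+\langle\Delta_\ell,\Delta_0\rangle.$$

Combining the two identities yields

$$\langle e_\ell,e\rangle+\langle a^\ell,\Xi-\Xi^*\rangle=\|z\|^2+\langle c,\Delta\rangle-\langle\Delta_\ell,\Delta_0\rangle.\tag{4.5}$$

We have

$$\|c\|^2=\|Bz\|^2+2\|z\|^2\le3\|z\|^2,\qquad |\langle c,\Delta\rangle|\le\tfrac16\|c\|^2+\tfrac32\|\Delta\|^2,\qquad |\langle\Delta_\ell,\Delta_0\rangle|\le\tfrac12\|\Delta\|^2.$$

Using also $\|a^\ell\|^2\le2\|c\|^2+2\|\Delta\|^2$, the right-hand side of (4.5) is at least

$$\tfrac16\|c\|^2-2\|\Delta\|^2\ge\tfrac1{12}\|a^\ell\|^2-3\|\Delta\|^2.$$

Step 2 ensures that $k_\ell\|\Delta\|^2\le9m\rho^2$. Multiply (4.5) by $k_\ell$, sum over $\ell$, and combine with (4.4). □

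**Theorem 4.2** *Algorithm 2 uses $\tilde O(m)$ proximal evaluations and $\tilde O(nN)$ other operations. If $m\ge3r_N$ and $\|\zeta^0-\zeta^*\|\le D$, then its output lies within distance $D/2$ of $\zeta^*$.*

*Proof* **Cost.** There are $O(H)=\tilde O(m)$ queries. Each uses one proximal evaluation and two products with $M_0=P_L$. By Theorem 3.1(iii), these products cost $\tilde O(m\cdot nN/2^L)=\tilde O(nN)$ in total.

By Theorem 4.1(ii), level $\ell$ is refreshed at most $1+2Hk_\ell/m=\tilde O(2^\ell)$ times. Each refresh uses two products with $M_\ell$, and forming $\mathcal L\zeta^0$ uses one more. Such a product costs $\tilde O(nN/2^\ell)$, so every level costs $\tilde O(nN)$.

By Remark 4.1, a vector operation in $E^{L+1}$ costs $O(nL^2)$. The remaining work, including Algorithm 1, is therefore $\tilde O(nm^2)$. This is $\tilde O(nN)$, because $m\le12\sqrt N$.

**Accuracy.** Suppose that $m\ge3r_N$. Since $M_0\preceq M+4\mu I$,

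$$\lambda_m(M_0)\le\lambda_{r_N}+4\mu\le(4r_N^2+4)\mu\le m^2\mu.$$

The nonzero singular values of $B_0$ are the nonzero numbers $\sqrt{\lambda_i(M_0)/\mu}$, each taken twice. Fewer than $2m$ of them exceed $m$, and none exceeds $\sqrt\kappa$.

Let $X_0$ act as multiplication by $m/\max\{m,s\}$ on the eigenspace of $B_0B_0^T$ with eigenvalue $s^2$, where $s\ge0$. Let $X$ act as $X_0$ on slot $0$ and as the identity on the other slots. Then

$$0\prec X\preceq I,\qquad \|X_0B_0\|\le m,\qquad -\log\det X\le m\log\kappa.$$

In particular, $\|Xa^0\|^2\le(9+L)m^2\|d\|^2$. The triangle and Young inequalities give

$$2\rho\|Xa\|\le m\|d\|^2+(9+L)m\rho^2+\sum_\ell k_\ell\Big(\frac{\|a^\ell\|^2}{12}+12\rho^2\Big).$$

Put $\xi^*=\mathcal L(\zeta^*-\zeta^0)/\rho$, so that $\Xi-\Xi^*=\rho(\xi-\xi^*)$. Subtracting the last inequality from that of Lemma 4.1, and using $k_\ell\le m$, we obtain

$$\rho\big(\langle a,\xi-\xi^*\rangle-2\|Xa\|\big)\ge\|\zeta-\zeta^*\|^2-(40L+9)m\rho^2\ge\|\zeta-\zeta^*\|^2-\frac{D^2}4.\tag{4.6}$$

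If the algorithm stops with $a=0$, this proves the claim.

Otherwise, $\|\xi^*\|^2\le(L+1)D^2/\rho^2=160(L+1)^2m$. The right-hand side of (4.2) is thus at most

$$80(L+1)^3m+m\log\kappa-H<0.$$

By (4.6), $\sum_tw_t(\|\zeta^{(t)}-\zeta^*\|^2-D^2/4)<0$. Some weight is therefore positive, and the claim follows from the convexity of the squared norm. □

### 4.3 The Method for Solving (P)

The unknown value $r_N$ is handled by trying the values of $L$ in turn.

**Algorithm 3: Multilevel Coordinate Method for (P)**

**Initialization:** Given $N$ and $\delta$, construct $P_0,\dots,P_J$ as in Theorem 3.1 and compute $D_0=\|T(0)\|$. If $D_0=0$, return $T(0)$.

**General Step:** For $L=1,\dots,J$:

1. Set $\zeta=0$ and $D=\kappa^2D_0$.
2. Repeat $\lceil\log_2(2\kappa^4)\rceil$ times: replace $\zeta$ by Halve$(\zeta,D)$, and then $D$ by $D/2$.
3. Let $x$ be the $x$-block of $\zeta$. If (3.4) holds, return $T(x)$.

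We can now state the main result.

**Theorem 4.3** *Suppose that Assumption 1 holds, and let $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns a point $x^N\in\operatorname{dom}g$ with*

$$\boxed{F(x^N)-F^*\le\frac{\big(\sum_{i=1}^n\sqrt{M_{ii}}\big)^2\,\|x^0-x^*\|^2}{N^2},}$$

*using*

- *the gradient $\nabla f(x^0)$ and $\tilde O(nN)$ further arithmetic operations;*
- *$\tilde O(r_N)\le\tilde O(\sqrt N)$ evaluations of the proximal mapping of $g$.*

*The success event does not depend on $b$, $g$ or $x^0$.*

*Proof* Work on the event of Theorem 3.1. Any returned point satisfies the bound, by Lemma 3.3.

Let $L^*$ be the smallest integer with $2^{L^*+1}\ge3r_N$. Then $1\le L^*\le J$ by (2.1), and $2^{L^*+1}<6r_N$. Suppose that the algorithm reaches the trial $L=L^*$. By (4.3) and Lemma 3.3,

$$\|\zeta^*\|\le\kappa^{3/2}D_0\le\kappa^2D_0.$$

Theorem 4.2 therefore applies inductively to every call in step 2. At the end, $\|x-\hat x\|\le D_0/(2\kappa^2)$, which implies (3.4). The algorithm thus stops no later than this trial.

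There are at most $J$ trials. Each makes $O(\log\kappa)$ calls to Algorithm 2 and evaluates $T$ once, which takes one product with $P_0$ and one proximal evaluation. By Theorems 3.1 and 4.2, the total arithmetic is $\tilde O(nN)$. The number of proximal evaluations is $\sum_{L\le L^*}\tilde O(2^L)=\tilde O(r_N)$. □

**Remark 4.2** (Comparison with the envelope methods) Let $\beta<1/\lambda_1$ be the smoothing parameter in [1], and let $L_{\max}$ be the largest coordinate Lipschitz constant of the envelope. The bound in [1, Theorem 4.3] is at least

$$\frac{4n^{1.5}L_{\max}R^2}{(1-\beta\lambda_1)N^{1.5}}.$$

The envelope is a convex function plus a quadratic with Hessian $M-\beta M^2\succeq(1-\beta\lambda_1)M$. Hence $L_{\max}/(1-\beta\lambda_1)\ge\max_iM_{ii}\ge S^2/n^2$. For every $M$ and $g$, the bound of [1] is therefore at least $4\sqrt{N/n}$ times ours.

For a comparison with [5], take $M$ with unit diagonal and $\lambda_1$ of order $n$, such as a correlation matrix with a dominant factor. The coordinate constants $1/\beta-M_{ii}$ used in [5] lead to $O(n^{3/2}R/\sqrt\varepsilon)$ coordinate steps and as many proximal evaluations. Here $S=n$ and $\lambda_r\le n/r$. For $\varepsilon\le R^2$, Theorem 4.3 thus needs the work of $\tilde O(nR/\sqrt\varepsilon)$ coordinate steps and $\tilde O((nR^2/\varepsilon)^{1/3})$ proximal evaluations.

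**Remark 4.3** (Expensive proximal mappings) If a proximal evaluation costs $C_g$ operations, the total cost is $\tilde O(n^2+nN+\sqrt N\,C_g)$. For $N\ge n$, any $C_g=O(n^{3/2})$ is absorbed by the coordinate work. With the usual cubic cost of a matrix decomposition, this covers the nuclear norm and the positive semidefinite constraint on $\sqrt n\times\sqrt n$ matrices.

## 5 A Lower Bound on Proximal Evaluations

The next result uses the resisting oracle of Nemirovski and Yudin [18]. As in Woodworth and Srebro [26], the links of a chain are divided between two functions, here $f$ and $g$.

**Theorem 5.1** *Fix $N\ge1$, $R>0$, and a nonzero $M\succeq0$ with $\dim\ker M\ge r_N$. Let $b=x^0=0$. Suppose that a deterministic method knows these data, accesses $g$ through at most $k$ proximal evaluations, and attains the error $S^2R^2/N^2$ whenever $g$ is the indicator of an affine set and (P) has a minimizer of norm at most $R$. Then $k\ge r_N/3-1$.*

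*Proof* Suppose that $3k+3<r_N$. The definition of $r_N$ gives

$$\lambda_{2k+2}\ge\lambda_{3k+3}>9(k+1)^2S^2/N^2.\tag{5.1}$$

Let $E_+$ be spanned by $2k+2$ leading eigenvectors of $M$. We may assume that the method makes exactly $k$ queries $v_1,\dots,v_k$. Denote its output by $v_{k+1}$.

After seeing $v_t$, choose unit vectors $p_t\in E_+$ and $q_t\in\ker M$ orthogonal to $v_1,\dots,v_t$ and to all earlier $p_j,q_j$. This imposes at most $2t-1\le2k+1$ linear conditions in each subspace, so the choice is possible. Put

$$c_1=p_1+q_1,\qquad c_t=p_t+q_t+p_{t-1}-q_{t-1}\quad(2\le t\le k+1).$$

These vectors are mutually orthogonal. With $\tau=R/\sqrt{k+1}$, let $g$ be the indicator of

$$C=\{x:\langle c_1,x\rangle=\tau,\ \ \langle c_t,x\rangle=0\text{ for }2\le t\le k+1\}.$$

Since $\langle c_j,v_t\rangle=0$ for $j>t$, the answer to the query $v_t$, for any step size, is

$$v_t+\frac\tau2c_1-\sum_{j\le t}\frac{\langle c_j,v_t\rangle}{\|c_j\|^2}c_j.$$

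It involves only vectors already chosen, so the construction is consistent.

The point $\tau\sum_{t=1}^{k+1}q_t$ lies in $C\cap\ker M$ and has norm $R$. Hence it is a minimizer and $F^*=0$. The output must lie in $C$ to have finite error. Since

$$\sum_{t=1}^{k+1}c_t=2\sum_{t=1}^kp_t+p_{k+1}+q_{k+1},$$

we get $\tau=2\sum_{t\le k}\langle p_t,v_{k+1}\rangle$. This is impossible for $k=0$. For $k\ge1$, the Cauchy–Schwarz inequality and (5.1) give

$$F(v_{k+1})\ge\frac{\lambda_{2k+2}}2\sum_{t\le k}\langle p_t,v_{k+1}\rangle^2\ge\frac{\lambda_{2k+2}R^2}{8k(k+1)}>\frac{S^2R^2}{N^2},$$

a contradiction. □

For example, let $n\ge2\lceil\sqrt N\rceil$ and let $M$ be diagonal, with $\lfloor\sqrt N\rfloor$ ones and all other entries zero. Then $r_N=\lceil\sqrt N\rceil\le\dim\ker M$, so $\Omega(\sqrt N)$ evaluations are necessary.

Once a successful random seed is fixed, Algorithm 3 is deterministic and works for every $g$. It thus belongs to the class covered by Theorem 5.1 and attains the lower bound up to logarithmic factors.

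## 6 Conclusions

For a quadratic smooth part, the rate $S^2R^2/N^2$ of accelerated coordinate descent extends to every closed convex regularizer, at a polylogarithmic cost in arithmetic. Only $\tilde O(\sqrt N)$ proximal evaluations are needed to attain it.

The result is a complexity bound for a new algorithm and does not sharpen the analysis of the iterates in [1]. The budget $N$ is fixed in advance, the cost per coordinate step is amortized, and the constants are large. We have not tested the method numerically. The lower bound concerns proximal evaluations by deterministic methods, and we do not claim that the arithmetic cost is optimal.

## Appendix A: Proof of Theorem 4.1

Let $p$ be the dimension of the space, and define

$$\Psi=-\frac12\|q\|^2-\frac12\sum_{\ell=1}^L\|y_\ell\|^2-\sum_i\pi_i\langle a_i,\xi_i\rangle-\sum_i\sigma_i^2+\log|\det V|-\frac12\big(\|U\|_F^2-p\big).$$

Initially $\Psi=0$. We show that every move increases $\Psi$ by at least the credit it earns.

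**Invariants.** Since $a=Vv$, each move replaces $V$ by $V(I+cvv^T)$, where $c=-\frac12,\ 1,\ 0,\ \frac1{2000}$ for shrink, expand, pull and insert, respectively. Thus $V$ remains invertible, and $\log|\det V|$ changes by $\log(1+c)$.

Under rule (a), $v=u_j/\|u_j\|$, so $\gamma\ge\sigma_j^2>1$ and the move is a shrink. Pulls and insertions therefore occur only when $\gamma\le1$ and all $\sigma_i\le1$, and insertions occur only under rule (c).

In both of these moves $\alpha\le1/200$, and $\pi_i$ is multiplied by $1-t_i$, where

$$t_i=\alpha\langle u_i,v\rangle/\pi_i,\qquad |t_i|\le1/200.$$

The weights thus stay positive. A new record has $\sigma=1/100$, and the other two moves do not increase any $\sigma_i$. Consequently $\|u_i\|\le2\pi_i$ at all times.

**Shrink.** The value $\|U\|_F^2$ decreases by $\frac34\|Uv\|^2$. Each $\sigma_i$ decreases by $\frac34\tau_i$, so $\sigma_i^2$ decreases by at least $\frac34\sigma_i\tau_i$. The gain in $\Psi$ is at least $\frac34\gamma-\log2>0.05$.

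**Expand.** Here $\|Uv\|\le\sqrt2$ and $\|a\|\le\frac14$. The gain is

$$\log2-\langle Uv,a\rangle-\tfrac12\|a\|^2\ge\log2-\tfrac{\sqrt2}4-\tfrac1{32}>0.3.$$

**The part common to pull and insert.** Since $\sum_i\langle u_i,v\rangle a_i=a-Uv$, both moves replace $q$ by $q+\alpha Uv$. Taylor's theorem gives

$$(1-t)^{-4}\le1+4t+11t^2\qquad(|t|\le1/200).$$

Consider $-\frac12\|q\|^2-\sum_i\pi_i\langle a_i,\xi_i\rangle-\sum_i\sigma_i^2$, with the sums restricted to the old records. Its change is at least

$$\alpha\Big\langle-U^Tq+\sum_i\Big(\langle a_i,\xi_i\rangle-\frac{4\sigma_i^2}{\pi_i}\Big)u_i,\ v\Big\rangle-\frac{\alpha^2}2\|Uv\|^2-11\alpha^2\sum_i\sigma_i^2\tau_i.$$

By (4.1), the first term equals $\alpha\langle V^T\xi,v\rangle=\alpha\langle a,\xi\rangle$. Because $\sigma_i\le1$ and $\gamma\le1$, the change is at least

$$\alpha\langle a,\xi\rangle-11\alpha^2.\tag{A.1}$$

**Pull.** The term $-\frac12\|y_\ell\|^2$ changes by $-\alpha\langle a,y_\ell\rangle-\frac12\alpha^2\|a\|^2$. The vector $\alpha a$ has length $1/800$ and points along $\xi-y_\ell$. Adding (A.1) and using $s_\ell\ge1$, the gain is at least

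$$\frac{\|\xi-y_\ell\|}{800}-\frac1{2\cdot800^2}-\frac{11}{200^2}\ge\frac{s_\ell}{1600}.$$

**Insert.** The new record contributes $-\alpha\langle a,\xi\rangle-10^{-4}$. Adding (A.1) and the change in $\log|\det V|$, the gain is at least

$$\log\Big(1+\frac1{2000}\Big)-10^{-4}-\frac{11}{200^2}>10^{-4}.$$

It follows that $\Psi\ge H$ at termination.

**Proof of (i).** Every move earns at least $10^{-4}$, so there are at most $\lceil10^4H\rceil$ moves. Store $V$ as the product of its factors $I+cvv^T$, whose inverses are $I-\frac c{1+c}vv^T$. Apply $U$ through $U=V-\sum_ia_iu_i^T$. A product with $U$, $V$, $V^{-1}$ or their transposes then takes $O(H)$ vector operations, and the rest of a move takes $O(H+L)$. By induction, all vectors lie in the span of the answers.

**Proof of (ii).** Every query is made while the credit is below $H$. A pull of $y_\ell$ moves it by $1/800$ and earns $s_\ell/1600$. Up to the last query, $y_\ell$ therefore travels a total distance of at most $2H/s_\ell$.

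At each query, $\|\xi-y_\ell\|\le s_\ell$. Between two queries more than $3s_\ell$ apart, $y_\ell$ must thus travel more than $s_\ell$. This can happen on at most $2H/s_\ell^2$ disjoint time intervals.

**Proof of (iii).** Consider the final state. For any $\xi^*$,

$$-\tfrac12\|q\|^2\le\tfrac12\|\xi^*\|^2+\langle q,\xi^*\rangle,\qquad -\tfrac12\|y_\ell\|^2\le\tfrac12\|\xi^*\|^2-\langle y_\ell,\xi^*\rangle.$$

Apply $\log s\le s-1$ to the singular values of $XV$. Using $\|XU\|_*\le\|U\|_*\le\frac12(\|U\|_F^2+p)$ and $\|u_i\|\le2\pi_i$, we obtain

$$\log\det X+\log|\det V|\le\|XV\|_*-p\le\tfrac12\big(\|U\|_F^2-p\big)+2\sum_i\pi_i\|Xa_i\|.$$

Substituting these bounds into $\Psi\ge H$ yields

$$H\le\frac{L+1}2\|\xi^*\|^2-\log\det X-\sum_i\pi_i\big(\langle a_i,\xi_i-\xi^*\rangle-2\|Xa_i\|\big).$$

Each $a_i$ is a positive multiple of the answer received at $\xi_i$. Give that query the weight $\pi_i$ times this multiple, and give all other queries weight zero. This proves (4.2). □
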